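# REAL RANK-1 TENSORS ARE DEFINED BY A NUMBER OF QUADRATIC EQUATIONS NEARLY LINEAR IN THE SUM OF THE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer's computation of the canonical decomposition rests on a rank-1 detecting mapping, that is, a system of quadratic forms that vanishes exactly on the tensors of rank at most 1. We ask how small such a system can be. Over the complex numbers it needs almost as many forms as the tensor has entries. We show that far fewer suffice over the reals. Real $(I\times J)$ matrices of rank at most 1 are defined by $O((I+J)\log\min(I,J))$ quadratic forms, against at least $IJ-3$ in the complex case. For real tensors of order $N\geqslant2$ with dimensions $I_n\geqslant2$, the minimal number lies between $S/2$ and $O(S\log S\log N)$, where $S=\sum_n(I_n-1)$. For bounded dimensions it is proportional to $N$, while the complex number is exponential in $N$. The results concern exact detection and do not assert numerical stability.

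**Key words.** multilinear algebra, higher-order tensor, rank-1 detection, real quadratic equations, Segre variety

**AMS subject classifications.** 15A69, 14P05, 14M12

## 1. Introduction.

Several algebraic methods for tensor decomposition search a linear space for its rank-1 elements. They begin by expressing the rank-1 property through quadratic equations. This paper determines, up to logarithmic factors, how many such equations are needed for real tensors.

Section 1.1 fixes the terminology. Section 1.2 reviews what is known about rank-1 detection. Section 1.3 states the results and the notation.

### 1.1. Basic definitions.

Tensors are real unless stated otherwise, and all their dimensions are at least 2. An $(I_1\times\cdots\times I_N)$-tensor has rank at most 1 if it is an outer product $a_1\circ\cdots\circ a_N$. Equivalently, for every $n$, its mode-$n$ vectors are proportional. These tensors form a cone of dimension $S+1$, where

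$$S=\sum_{n=1}^N(I_n-1).$$

DEFINITION 1.1. *A quadratic form on $\mathbb R^{I_1\times\cdots\times I_N}$ is* admissible *if it vanishes on all tensors of rank at most* 1. *A* detector *is a finite set of admissible forms that has no other common real zeros. The smallest size of a detector is denoted by $q(I_1,\dots,I_N)$.*

No auxiliary variables or inequalities are allowed. The restriction to degree 2 matters, since a single quartic, the sum of the squares of the forms in a detector, always suffices.

The following example shows that a few real quadratic equations can define a set of large codimension that spans the whole space.

*Example* 1. Let $v_i=(1,i)^T$. The symmetric matrix equation

$$\sum_{i\neq k}x_ix_k\,v_iv_k^T=\mathbf 0\tag{1.1}$$

consists of three quadratic equations in $x\in\mathbb R^I$. It says that $\sum_ix_i^2v_iv_i^T=(\sum_ix_iv_i)(\sum_ix_iv_i)^T$. The right-hand side has rank at most 1. The left-hand side has rank 2 as soon as two entries of $x$ are nonzero. Hence (1.1) defines the union of the coordinate axes, whatever the value of $I$.

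### 1.2. Rank-1 detection.

Following an idea of Cardoso [3], De Lathauwer introduced a detector for matrices [6, Theorem 2.1] and one for third-order tensors [6, Theorem 3.1]. The first consists of the $I(I-1)J(J-1)/4$ minors of size 2. For the second, he noted that the minors of one of the three unfoldings can be omitted [6, Remark 3]. Later analyses of the method [5, 10] also work with the full space of admissible forms.

By a classical dimension argument, $I_1\cdots I_N$ generic admissible forms already make a detector. Over $\mathbb C$ little more can be gained. Each equation lowers the dimension by at most one, so at least

$$I_1\cdots I_N-S-1\tag{1.2}$$

equations are needed. For matrices, Bruns and Schwänzl [2] proved that the minimal number of complex polynomial equations, of arbitrary degree, is $IJ-3$. We are not aware of an earlier real detector whose size is of smaller order than the number of entries.

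### 1.3. This paper.

We prove that there is an absolute constant $C$ such that, for all $N\geqslant2$ and all dimensions,

$$\max(I,J)-1\leqslant q(I,J)\leqslant C\,(I+J)\log\min(I,J),\tag{1.3}$$

$$S/2\leqslant q(I_1,\dots,I_N)\leqslant C\,S\log S\log N.\tag{1.4}$$

If the dimensions are bounded by a fixed number, then $q$ is of order exactly $N$. Thus the real problem is governed by the dimension of the set of rank-1 tensors, and the complex problem by its codimension. Matrices are treated in section 2 and tensors of arbitrary order in section 3. The lower bounds are proved in section 4.

Some ingredients have earlier sources. Lemma 2.2 is a real, dual form of a result of Johnston [8] on a subspace introduced by Parthasarathy [11]; see [9] for more than two factors. The Gram matrix argument in Lemma 3.1 uses the known fact that $O(I)$ linear measurements can distinguish each positive semidefinite rank-1 matrix from all other positive semidefinite matrices [4]. Adding equations that lie on a common level of a partial order is a standard device [2, 12]. Our block sizes grow with distance, as in the fast multipole method [7]. We prove all the statements that we take from these sources.

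*Notation.* Matrices are written in boldface and tensors in calligraphic letters. Entries are indexed from 0, and logarithms are to base 2. For multi-indices, $|\alpha|$ is the sum of the components, and $\alpha\wedge\beta$ and $\alpha\vee\beta$ are the componentwise minimum and maximum. The forms

$$x_\alpha x_\beta-x_{\alpha\wedge\beta}\,x_{\alpha\vee\beta}\tag{1.5}$$

are admissible. For a vector $a$ we write $a(t)=\sum_ia_it^i$. The symmetric bilinear form associated with a quadratic form $Q$ is written $Q(\cdot,\cdot)$.

## 2. The second-order case.

### 2.1. Verification of one block.

We start with a notion that will be used for tensors of every order.

DEFINITION 2.1. *A linear mapping $f:\mathbb R^{I_1\times\cdots\times I_N}\to\mathbb R^d$ is a* compression *if there are positive definite quadratic forms $F$ on $\mathbb R^d$ and $P$ on the tensor space such that*

$$Q(\mathcal X)=F(f(\mathcal X))-P(\mathcal X)\tag{2.1}$$

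*is admissible.*

For a compression, the $d+1$ equations $f(\mathcal X)=0$ and $Q(\mathcal X)=0$ imply $\mathcal X=0$.

LEMMA 2.2. *For every $N\geqslant1$, the mapping*

$$f(\mathcal X)=\sum_\alpha x_\alpha t^{|\alpha|}\tag{2.2}$$

*into the $(S+1)$-dimensional space of polynomials of degree at most $S$ is a compression.*

*Proof.* Let $K=I_1\cdots I_N$. Define $F(\sum_mc_mt^m)=\sum_mK^{2m^2}c_m^2$ and

$$P(\mathcal X)=\sum_mK^{2m^2}\Big(\sum_{|\alpha|=m}x_\alpha^2+\sum_{\substack{|\alpha|=|\beta|=m\\ \alpha\neq\beta}}x_{\alpha\wedge\beta}\,x_{\alpha\vee\beta}\Big).$$

Then (2.1) is a linear combination of the forms (1.5). It remains to show that $P$ is positive definite.

Put $y_\alpha=K^{|\alpha|^2}x_\alpha$. The squares in $P$ add up to $\|y\|^2$. In each other term, $|\alpha\wedge\beta|=m-h$ and $|\alpha\vee\beta|=m+h$ for some $h\geqslant1$. That term equals $K^{-2h^2}y_{\alpha\wedge\beta}\,y_{\alpha\vee\beta}$, so its absolute value is at most $\|y\|^2/(2K^2)$. There are fewer than $K^2$ such terms. Hence $P(\mathcal X)\geqslant\|y\|^2/2$. □

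Now let $f$ and $Q$ be those of Lemma 2.2 for $(w\times w)$ matrices. For $w=1$, take $f$ to be the identity and $Q=0$. Note that $f(ab^T)=a(t)b(t)$. Consider four $(w\times w)$ blocks

$$\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf D\end{pmatrix}.$$

Let $c_k$ be the columns of $\mathbf C$ and $e_l$ the unit vectors. We associate three expressions with these blocks:

$$f(\mathbf A)f(\mathbf D)-f(\mathbf B)f(\mathbf C),\tag{2.3}$$

$$\sum_{k,l=0}^{w-1}Q(c_ke_l^T,\mathbf D)\,t^{k+l},\tag{2.4}$$

$$Q(\mathbf D).\tag{2.5}$$

The coefficients of (2.3) and (2.4) are $6w-4$ quadratic forms. They vanish if $\mathbf A=\mathbf C=\mathbf 0$.

All three expressions vanish if the block matrix has rank at most 1. For (2.4), the reason is that $c_ke_l^T$ and $\mathbf D$ then lie in a linear space $\{a'y^T:y\in\mathbb R^w\}$ on which $Q$ is identically zero.

LEMMA 2.3. *Suppose that* (2.3)–(2.5) *vanish and that $f(\mathbf A)\neq0$.*

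(i) *If $\mathbf C=\mathbf 0$, then $\mathbf D=\mathbf 0$.*

(ii) *If $\mathbf A=ab^T$, $\mathbf B=ab'^T$, and $\mathbf C=a'b^T$, then $\mathbf D=a'b'^T$.*

*Proof.* In case (i), (2.3) gives $f(\mathbf D)=0$. Together with $Q(\mathbf D)=0$, this yields $\mathbf D=\mathbf 0$.

In case (ii), $a(t)b(t)\neq0$, so (2.3) gives $f(\mathbf D)=a'(t)b'(t)$. Expression (2.4) equals

$$b(t)\sum_lQ(a'e_l^T,\mathbf D)\,t^l.$$

Hence $Q(a'e_l^T,\mathbf D)=0$ for all $l$. The matrix $\mathbf Z=\mathbf D-a'b'^T$ therefore satisfies $f(\mathbf Z)=0$ and

$$Q(\mathbf Z)=Q(\mathbf D)-2Q(a'b'^T,\mathbf D)+Q(a'b'^T)=0.$$

We conclude that $\mathbf Z=\mathbf 0$. □

Thus $O(w)$ equations verify $w^2$ entries, provided that three other blocks have been verified and that $\mathbf A$ is nonzero. The position of the nonzero entries is not known in advance. Imposing the equations at every possible position would be too expensive, so we will add up equations that belong to different positions.

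### 2.2. Construction of the detector.

We first locate a nonzero entry from which the verification can start.

LEMMA 2.4. *There are $O(I+J)$ admissible forms on $\mathbb R^{I\times J}$ with the following property. If they vanish at $\mathbf X\neq\mathbf 0$, then one position minimizes both $2i+j$ and $i+2j$ over the support of $\mathbf X$.*

*Proof.* For $\alpha=(i,j)$, put $v_\alpha=(1,i)^T$. For each line $2i+j=s$, impose the three equations

$$\sum_{\alpha\neq\beta}(x_\alpha x_\beta-x_{\alpha\wedge\beta}\,x_{\alpha\vee\beta})\,v_\alpha v_\beta^T=\mathbf 0,$$

where $\alpha$ and $\beta$ run over the positions on that line. Consider the first line that meets the support. Each position $\alpha\wedge\beta$ lies on an earlier line, so the equations reduce to (1.1). Hence $2i+j$ has a unique minimizer $(i_0,j_0)$ on the support. The same equations for the lines $i+2j=s$ give a unique minimizer $(i_1,j_1)$ of $i+2j$.

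Let $g(y,z)=\sum x_{ij}y^iz^j$ and $h(y,z)=\sum i\,x_{ij}y^iz^j$. We also impose

$$h(t^2,t)\,g(t^2,t^4)-g(t^2,t)\,h(t^2,t^4)=0.$$

The $O(I+J)$ coefficients are admissible, since for $\mathbf X=ab^T$ both products are equal. The coefficient of degree $(2i_0+j_0)+2(i_1+2j_1)$ is $(i_0-i_1)x_{i_0j_0}x_{i_1j_1}$. Hence $i_0=i_1$. Both minimizers are then the first nonzero position of the same row, so they coincide. □

Extend $\mathbf X$ by zeros to all of $\mathbb Z\times\mathbb Z$. Let $w<\min(I,J)$ be a power of 2, with $w=1$ included. Denote by $\mathbf X[r,c]$ the $(w\times w)$ block whose first row is $rw$ and whose first column is $cw$. Let $\delta$ be an integer with $1\leqslant|\delta|\leqslant4$. A triple of integers $(r,c,c')$ with $c<c'$ selects the blocks

$$\mathbf A=\mathbf X[r,c],\quad\mathbf B=\mathbf X[r,c'],\quad\mathbf C=\mathbf X[r+\delta,c],\quad\mathbf D=\mathbf X[r+\delta,c'].\tag{2.6}$$

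**CONSTRUCTION 2.1.** Take the following forms.

1. The forms of Lemma 2.4.
2. For each $w$ and $\delta$, group the triples according to
$$c+c'+4r,\qquad r\bmod20,\qquad c\bmod20.$$
For each group, take the coefficients of the sum of (2.3) over the group, and those of the sum of (2.4).
3. For each $w$ and $\delta$, group the pairs $(r,c')$ according to
$$c'+2r,\qquad r\bmod20.$$
For each group, take the sum of (2.5).
4. The forms of steps 2 and 3 for $\mathbf X^T$.

THEOREM 2.5. *Construction* 2.1 *is a detector for real $(I\times J)$ matrices. It contains $O((I+J)\log\min(I,J))$ nonzero forms.*

*Proof.* All the forms are sums of admissible forms. We first count them. Expressions (2.3) and (2.4) are identically zero unless $0\leqslant c,c'<J/w$ and $0\leqslant r+\delta<I/w$. The same conditions on $c'$ and $r+\delta$ apply to (2.5). For fixed $w$ and $\delta$ there are thus $O((I+J)/w)$ relevant groups, and each contributes $O(w)$ forms. There are $\lceil\log\min(I,J)\rceil$ values of $w$. This proves the count.

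Now let all the forms vanish at $\mathbf X\neq\mathbf 0$. Let $(i_0,j_0)$ be the position given by Lemma 2.4. We use the coordinates $u=i-i_0$ and $v=j-j_0$, and we put $\varphi=2u+v$. Then

$$x_{ij}=0\quad\text{whenever}\quad\varphi<0\ \text{ or }\ u+2v<0.\tag{2.7}$$

Define $a_i=x_{ij_0}$, $b_j=x_{i_0j}/x_{i_0j_0}$, and $\mathbf Z=\mathbf X-ab^T$. By (2.7), $ab^T$ is supported in the quadrant $u,v\geqslant0$. Hence $\mathbf Z$ also satisfies (2.7). Moreover, $\mathbf Z$ vanishes where $u=0$ or $v=0$. We assume that $\mathbf Z\neq\mathbf 0$ and derive a contradiction.

*Choice of an entry.* Choose a position $(u_*,v_*)$ in the support of $\mathbf Z$ that minimizes

$$\psi=\min(u+v,\ 3u+v,\ u+3v).$$

By step 4, we may transpose if necessary and assume that $u_*\leqslant v_*$. Put $d=|u_*|\geqslant1$ and $\varphi_*=2u_*+v_*$. We have $v_*\geqslant d$; for negative $u_*$ this follows from (2.7). In particular $v_*>0$, so the minimal value of $\psi$ is $\varphi_*-d$. At every position, $\psi\leqslant\min(u+v,3u+v)=\varphi-|u|$. Consequently,

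$$x_{ij}=a_ib_j\quad\text{whenever}\quad\varphi-|u|<\varphi_*-d.\tag{2.8}$$

*Choice of the blocks.* Let $w$ be the largest power of 2 such that $2w-1\leqslant d$. Then $w\leqslant d<4w$ and $w<\min(I,J)$. Choose the blocks (2.6) so that $\mathbf A$ contains the position $u=v=0$ and $\mathbf D$ contains $(u_*,v_*)$. This gives $1\leqslant|\delta|\leqslant4$ and $c<c'$, as required. On all four blocks, $|u|<5w$ and $u-u_*<5w$. Therefore

$$\varphi<11w\ \text{ on }\mathbf A,\mathbf C,\qquad\varphi<\varphi_*+11w\ \text{ on }\mathbf B,\mathbf D.\tag{2.9}$$

*The other terms in the sums vanish.* Any other triple in the group of $(r,c,c')$ has the form

$$(r+k,\ c-2k+e,\ c'-2k-e),$$

where $k$ and $e$ are multiples of 20, not both zero. Relative to (2.6), its rows are shifted by $kw$. The value of $\varphi$ changes by $ew$ on the two left blocks and by $-ew$ on the two right blocks. We use (2.9) in each of the three possible cases.

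- If $e\leqslant-20$, then $\varphi<0$ on the left blocks. These are zero by (2.7), so (2.3) and (2.4) vanish.
- If $e\geqslant20$, then $\varphi<\varphi_*-9w$ on the right blocks.
- If $e=0$, then $|k|\geqslant20$ and $|u|>15w$. Hence $\varphi-|u|<\varphi_*-4w$ on the right blocks.

In the last two cases, (2.8) applies to the right blocks, because $d<4w$. It also applies to the left blocks, which occupy the same rows and earlier columns. Thus $\mathbf X=ab^T$ on all four blocks, and again (2.3) and (2.4) vanish.

In step 3, any other pair in the group of $(r,c')$ is $(r+k,c'-2k)$ with $|k|\geqslant20$. The estimate for $e=0$ shows that its block has rank at most 1, so it contributes zero.

It follows that (2.3)–(2.5) vanish for the chosen blocks themselves. By (2.7), every nonzero entry of $\mathbf X$ other than $x_{i_0j_0}$ has $u+v>0$. Hence $f(\mathbf A)\neq0$, and Lemma 2.3 applies.

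*The case $u_*<0$.* On $\mathbf C$ we have $u\leqslant-d+w-1$ and $v\leqslant w-1$. Thus $\varphi\leqslant-2d+3w-3<0$, and $\mathbf C=\mathbf 0$. Lemma 2.3(i) gives $\mathbf D=\mathbf 0$. Since $ab^T$ also vanishes at $(u_*,v_*)$, so does $\mathbf Z$. This is a contradiction.

*The case $u_*>0$.* Here $\varphi_*-d=d+v_*$. On $\mathbf A$ and $\mathbf B$ we have

$$u+v\leqslant v_*+2w-2<d+v_*.$$

On $\mathbf C$ we have

$$u+v\leqslant d+2w-2<d+v_*.$$

Since $\varphi-|u|\leqslant u+v$, (2.8) shows that $\mathbf X=ab^T$ on these three blocks. By Lemma 2.3(ii), the same holds on $\mathbf D$. This again contradicts the choice of $(u_*,v_*)$.

We conclude that $\mathbf X=ab^T$. □

## 3. The higher-order case.

### 3.1. Arbitrary dimensions.

A compression may be applied to some of the modes of a tensor, which are then replaced by a single mode. This operation is linear and maps tensors of rank at most 1 to tensors of rank at most 1. Admissible forms in the compressed tensor are therefore admissible forms in the original one. The next lemma transfers information in the opposite direction.

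LEMMA 3.1. *Let $\mathcal X'$ be obtained from $\mathcal X$ by applying a compression $f$ to a nonempty set of modes that does not contain mode $n$. There are $3(I_n-1)$ admissible forms with the following property. If they vanish at $\mathcal X$ and the mode-$n$ vectors of $\mathcal X'$ are proportional, then the mode-$n$ vectors of $\mathcal X$ are proportional.*

*Proof.* Let $\mathcal X_{i\alpha}$ be the subtensor in the compressed modes that is obtained by fixing the index $i$ in mode $n$ and the multi-index $\alpha$ in the remaining modes, if there are any. With $F$, $P$, and $Q$ as in (2.1), define

$$g_{ik}=\sum_\alpha P(\mathcal X_{i\alpha},\mathcal X_{k\alpha}),\qquad h_{ik}=\sum_\alpha F\big(f(\mathcal X_{i\alpha}),f(\mathcal X_{k\alpha})\big).$$

Then $\mathbf G$ and $\mathbf H$ are Gram matrices. Their ranks are those of the mode-$n$ unfoldings of $\mathcal X$ and $\mathcal X'$, respectively.

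If $\mathcal X$ has rank at most 1, all the $\mathcal X_{i\alpha}$ are multiples of one rank-1 tensor. Hence the forms $h_{ik}-g_{ik}=\sum_\alpha Q(\mathcal X_{i\alpha},\mathcal X_{k\alpha})$ are admissible. We impose the $3(I_n-1)$ equations

$$g_{ii}=h_{ii}\quad(0\leqslant i<I_n),\qquad\sum_{i+k=s}g_{ik}=\sum_{i+k=s}h_{ik}\quad(1\leqslant s\leqslant2I_n-3).$$

By assumption, $\mathbf H=aa^T$ for some vector $a$. Write $g_{ik}=\langle y_i,y_k\rangle$ with Euclidean vectors $y_i$. Then $\|y_i\|=|a_i|$. If $a=0$, we are done. Otherwise, let $a_p$ be the first nonzero entry, and let $e$ be the unit vector $y_p/a_p$.

We show by induction that $y_j=a_je$ for all $j$. This is clear for $j\leqslant p$. For $j>p$, consider the equation with $s=p+j$. A term with an index below $p$ is zero on both sides. A term with both indices below $j$ is the same on both sides, by induction. The remaining terms give $\langle e,y_j\rangle=a_j$. Since $\|y_j\|=|a_j|$, we obtain $y_j=a_je$. Thus $\mathbf G$ has rank at most 1. □

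THEOREM 3.2. *For all $N\geqslant2$ we have $q(I_1,\dots,I_N)=O(S\log S\log N)$, with an absolute implied constant.*

*Proof.* Split the modes into nonempty sets $\mathsf L$ and $\mathsf R$, and write $S=S_{\mathsf L}+S_{\mathsf R}$ accordingly. Let $q_{\mathsf L}$ and $q_{\mathsf R}$ be the minimal detector sizes for these sets of modes. For a single mode this size is 0.

Let $\mathcal X'$ be obtained by applying (2.2) to the modes in $\mathsf R$. Applying (2.2) also to the modes in $\mathsf L$ gives an $((S_{\mathsf L}+1)\times(S_{\mathsf R}+1))$ matrix $\mathbf M$. We impose four sets of admissible equations.

1. Impose a minimal detector on $\mathbf M$. Then $\mathbf M$ has rank at most 1.
2. Apply Lemma 3.1 to the tensor $\mathcal X'$, its new mode, and the compression of $\mathsf L$. This takes $3S_{\mathsf R}$ forms. It gives $\mathcal X'=\mathcal Y\circ c$, where $\mathcal Y$ is a tensor in the modes $\mathsf L$ and $c$ is a vector.
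3. Let $\mathcal X'_k$ be the slices of $\mathcal X'$ along the new mode. For each form $H$ of a minimal detector for $\mathsf L$, impose $\sum_kH(\mathcal X'_k)=0$. By step 2, this sum equals $\|c\|^2H(\mathcal Y)$. Hence $\mathcal X'$ has rank at most 1.
4. Apply Lemma 3.1 to $\mathcal X$, each mode $n\in\mathsf L$, and the compression of $\mathsf R$. This takes $3S_{\mathsf L}$ forms. It shows that the mode-$n$ vectors of $\mathcal X$ are proportional for every $n\in\mathsf L$.

Repeat steps 2–4 with $\mathsf L$ and $\mathsf R$ interchanged. The result is a detector, so

$$q(I_1,\dots,I_N)\leqslant q_{\mathsf L}+q_{\mathsf R}+q(S_{\mathsf L}+1,S_{\mathsf R}+1)+6S.$$

By Theorem 2.5, the last two terms are $O(S\log S)$. Now apply this inequality recursively, dividing the number of modes as evenly as possible each time. The recursion has $\lceil\log N\rceil$ levels. The sets of modes on one level are disjoint, so each level contributes $O(S\log S)$ forms. □

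### 3.2. Bounded dimensions.

For bounded dimensions there are compressions whose size does not depend on the order. This removes the logarithms.

THEOREM 3.3. *For every $m\geqslant2$ there is a constant $C_m$ such that $q(I_1,\dots,I_N)\leqslant C_mN$ whenever $N\geqslant2$ and all $I_n\leqslant m$. One may take $C_2=4$.*

*Proof.* Choose real symmetric matrices $\Gamma_0,\dots,\Gamma_{m-1}$ of size $2^m$ that anticommute and square to the identity. For instance, let $\Gamma_i$ be the Kronecker product of $i$ copies of $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, one copy of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $m-i-1$ identity matrices of size 2. Then $\Gamma(a)=\sum_ia_i\Gamma_i$ satisfies $\|\Gamma(a)y\|=\|a\|\,\|y\|$.

For a fixed unit vector $y$, the linear mapping determined by

$$f(a_1\circ\cdots\circ a_{N-1})=\Gamma(a_1)\cdots\Gamma(a_{N-1})\,y$$

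preserves the norm of every rank-1 tensor. It is therefore a compression, with $F$ and $P$ the squared Euclidean norms.

For each $n$, compress all modes other than $n$ in this way. Impose a detector on the resulting $(I_n\times2^m)$ matrix, and add the forms of Lemma 3.1. The number of forms used for each mode is bounded in terms of $m$.

For $m=2$, identify $\mathbb R^2$ with $\mathbb C$, and use the product of complex numbers as the compression. The compressed matrix is then $2\times2$. Each mode requires one determinant and three further forms. □

*Example* 2. The real $(2\times\cdots\times2)$-tensors of order 20 and rank at most 1 are defined by 80 quadratic equations. By (1.2), their complex counterparts require at least $2^{20}-21=1\,048\,555$ equations.

## 4. Lower bounds.

Example 1 shows that codimension gives no lower bound over the reals. We use the following substitute. The facts on dimension and smooth stratification of semialgebraic sets that we need can be found in [1, Chapters 2 and 9].

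LEMMA 4.1. *Let $Z$ be the common zero set of $k$ quadratic forms on a finite-dimensional real vector space $V$. Then there are a subspace $E\subseteq V$ and an integer $0\leqslant j\leqslant k$ such that*

$$\dim(Z\cap E)\geqslant\dim Z-j,\qquad\dim(Z\cap E)\geqslant\dim E-(k-j).\tag{4.1}$$

*Proof.* We use induction on $k$. If $k=0$, or if the differentials of the forms $Q_1,\dots,Q_k$ are independent at some point of $Z$, take $E=V$ and $j=0$.

Otherwise, every point of $Z$ lies in the kernel of the symmetric matrix of $Q_\lambda=\sum_i\lambda_iQ_i$ for some unit vector $\lambda$. Partition the unit sphere into finitely many smooth semialgebraic manifolds on which the rank of $Q_\lambda$ is constant. For one of these, say $\Lambda$, the set

$$\{(\lambda,x):\lambda\in\Lambda,\ x\in Z\cap\ker Q_\lambda\}$$

has dimension at least $\dim Z$. Put $e=\dim\Lambda$. For some $\lambda\in\Lambda$, the space $V'=\ker Q_\lambda$ then satisfies $\dim(Z\cap V')\geqslant\dim Z-e$.

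Let $\lambda(s)$ be a smooth curve in $\Lambda$ with $\lambda(0)=\lambda$. Since the rank is constant, each $x\in V'$ extends to a smooth curve $x(s)\in\ker Q_{\lambda(s)}$. Differentiating $Q_{\lambda(s)}(x(s))=0$ gives $Q_{\lambda'(0)}(x)=0$. Thus $Q_\mu$ vanishes on $V'$ for every $\mu$ in the $(e+1)$-dimensional space spanned by $\lambda$ and the tangent space of $\Lambda$ at $\lambda$.

It follows that $Z\cap V'$ is defined in $V'$ by $k-e-1$ forms. The induction hypothesis gives a subspace $E$ and an integer $j'$. Then (4.1) holds with $j=j'+e+1$. □

THEOREM 4.2. *Let $N\geqslant2$ and $m=\max_nI_n$. Then*

$$q(I_1,\dots,I_N)\geqslant\max(m-1,\ S/2).$$

*Proof.* Consider a detector of size $k$. First restrict it to tensors supported on a $(2\times m)$ submatrix. Take the first row equal to $(1,0,\dots,0)$ and the second equal to $(0,y_1,\dots,y_{m-1})$. An admissible form vanishes on each row separately, so it is linear in $y$. The rank is at most 1 only for $y=0$. Hence $k\geqslant m-1$.

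Next apply Lemma 4.1 to the cone $Z$ of tensors of rank at most 1. Write $\dim(Z\cap E)=d+1$. Then (4.1) reads

$$j\geqslant S-d,\qquad k-j\geqslant\dim E-d-1.\tag{4.2}$$

If $d\leqslant m-1$, then $k\geqslant S-(m-1)$. Adding $k\geqslant m-1$ gives $2k\geqslant S$.

Suppose now that $d\geqslant m$. After relabeling the indices in each mode, we may assume that

$$Y=\{\mathcal X\in Z\cap E:x_{0\dots0}=1\}$$

has dimension $d$. Each element of $Y$ is a unique outer product of vectors whose first entries are 1. The other $S$ entries of these vectors serve as coordinates. Some $d$ of the coordinates project $Y$ onto a set with nonempty interior, so they are algebraically independent on $Y$.

Let $d_n$ of these coordinates belong to mode $n$. Since $d_n\leqslant m-1<d$, at least two of the $d_n$ are positive. The entries of $\mathcal X$ include $\prod_n(d_n+1)$ distinct monomials in the chosen coordinates, and these are linearly independent on $Y\subseteq E$. Choosing $n$ with $1\leqslant d_n\leqslant d-1$, we obtain

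$$\dim E\geqslant\prod_l(d_l+1)\geqslant(d_n+1)(d-d_n+1)\geqslant2d.$$

By (4.2), $k\geqslant(S-d)+(d-1)=S-1\geqslant S/2$. □

Theorems 2.5, 3.2, and 4.2 together give (1.3) and (1.4). Since $S\geqslant N$, Theorem 3.3 is sharp up to its constant.

*Remark* 1. The complex bound (1.2) cannot be avoided by allowing conjugation. A real quadratic form on complex tensors can be written as $\operatorname{Re}Q+H$, with $Q$ complex quadratic and $H$ Hermitian. If it vanishes on the rank-1 tensors, replacing $\mathcal X$ by $e^{\mathrm i\theta}\mathcal X$ shows that $Q$ and $H$ vanish there separately. Then $H=0$, because Kronecker products of rank-1 Hermitian matrices span all Hermitian matrices. A system of such forms therefore vanishes wherever the corresponding forms $Q$ do.

*Remark* 2. A detector with fewer forms than (1.2) is necessarily degenerate. At every rank-1 tensor, its Jacobian has a kernel larger than the tangent space of the rank-1 cone. Its residual is therefore only of second order in some normal direction. Moreover, the algorithms of [6] require $R(R-1)/2$ independent values of the bilinear mapping to compute $R$ terms, and hence at least that many forms. Our results reduce the number of equations needed to recognize rank 1; they do not extend the range of those algorithms.

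## 5. Conclusion.

We have determined, up to logarithmic factors, how far the rank-1 detecting mappings of [6] can be reduced in size. For real tensors of any order, the minimal number of quadratic forms is nearly proportional to the sum of the dimensions. For complex tensors it is nearly their product. When the dimensions are bounded, the real number is known up to a constant factor, and the gap between the two fields is exponential in the order.

We have not optimized the constant in Construction 2.1, which improves on $IJ$ only for large matrices. It remains open whether the logarithm in (1.3) can be removed.
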